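\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\M}{\mathsf M}
\newcommand{\B}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}

\title{\bf Multiscale Stochastic Control with a Hidden Fast Variable:\\ A Sharp Sampling Threshold under Stable Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study slow-fast control problems driven by additive stable noises, of index $\alpha_1\in(0,2]$ in the slow equation and $\alpha_2\in(0,2)$ in the fast one. The controller sees only the slow variable, sampled with a step $h\to0$. The slow drift and the costs are bounded and Lipschitz, the fast drift is Lipschitz and confining, and both drifts may be controlled. For $1<\alpha_1<2$ the averaging principle has a transition at $h=\eps^{\alpha_1/(2-\alpha_1)}$, far below the relaxation time $\eps$ of the fast variable. For coarser sampling, the value function converges to the solution of a nonlocal Hamilton-Jacobi-Bellman (HJB) equation with no feedback from the fast variable. For finer sampling, under an observability condition, it has the same limit as under full observation. At the threshold we obtain a one-parameter family of effective equations. Their Hamiltonians are the values of a partially observed ergodic control problem with Gaussian observation noise, whose strength is set by the Fisher information of the stable law. For Brownian slow noise only the first regime occurs. For $\alpha_1\le1$ and a dissipative fast drift we establish the two noncritical regimes, with threshold $h=\eps$.
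\end{abstract}

\section{Introduction.}

The subject of this paper is the averaging principle for the controlled slow-fast system
\begin{equation}\label{sys}
\left\{
\begin{aligned}
dX_s&=b(X_s,Y_s,v_s)\,ds+dZ^1_s, & X_t&=x\in\R^n,\\
dY_s&=\eps^{-1}c(X_s,Y_s,v_s)\,ds+\eps^{-1/\alpha_2}\,dZ^2_s, & Y_t&=y\in\R^m,
\end{aligned}\right.
\end{equation}
when the controller cannot see the fast component $Y$. The noises $Z^i$ are independent L\'evy processes with generators $-(-\Delta)^{\alpha_i/2}$, where $\alpha_1\in(0,2]$ and $\alpha_2\in(0,2)$. The control takes values in a compact metric space $U$. For a discount rate $\lambda>0$, it is chosen to maximize
\begin{equation}\label{pay}
J^\eps(t,x,y,v)=\E\Big[-\int_t^Te^{-\lambda(s-t)}L(X_s,Y_s,v_s)\,ds+e^{-\lambda(T-t)}g(X_T)\Big].
\end{equation}

Zhang, Zhang and Zhang \cite{ZZZ} studied this problem for $1<\alpha_i<2$, an uncontrolled dissipative drift $c$, and a controller who observes both components. Put
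\[
r(x,p,y,v)=b(x,y,v)\cdot p-L(x,y,v),
\]
and let $\mu^x$ be the invariant law of the fast equation with $x$ frozen. Their limit is a nonlocal HJB equation with the first of the two Hamiltonians
\begin{equation}\label{two}
\int\max_{v\in U}r(x,p,y,v)\,\mu^x(dy),\qquad\qquad \max_{v\in U}\int r(x,p,y,v)\,\mu^x(dy).
\end{equation}
The maximizer in the first expression depends on $y$. The fast variable has therefore left the equation, but the controller must still measure it. The second expression results from averaging the coefficients before optimizing, and is smaller in general. To average the controlled trajectories, \cite{ZZZ} imposes a decoupling hypothesis under which the two agree. A main purpose of averaging is to do without variables that cannot be resolved. We therefore ask for the correct limit, without decoupling, when the only data are the samples $X_t,X_{t+h},X_{t+2h},\dots$

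Under full observation, singular perturbations of stochastic control problems have been treated by weak convergence \cite{Ku}, viscosity solutions \cite{AB,BK}, occupational measures \cite{BG} and backward equations \cite{GT}. Fast jump processes appear in \cite{BCS}, and rates are obtained in \cite{GM}. For uncontrolled systems with stable noise, see \cite{SXX}.

Under partial observation, Kushner \cite[Chapter 6]{Ku} and Imkeller, Namachchivaya, Perkowski and Yeong \cite{INPY} show that the filter of the slow variable is close to the filter of the averaged model. Papanicolaou \cite{Pa} considers discrete observations between which the fast state has time to relax. In these settings the data cannot follow the fast variable. That the sampling rate can decide which model is seen is known in parameter estimation \cite{PS}. We know of no earlier averaging theorem for control in which the filtering of the fast variable survives in the limit.

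The relevant scale comes from a simple count. A time interval of length $\eps$ contains $\eps/h$ increments of $X$. In each of them the drift has size $h$ and the noise has size $h^{1/\alpha_1}$. The information on the drift collected in one relaxation time is thus
\begin{equation}\label{kappa}
\kappa_{\eps,h}=I\,\eps\,h^{1-2/\alpha_1},\qquad I=\frac1n\int_{\R^n}\frac{|\nabla f|^2}{f}\,dz,
\end{equation}
where $f$ is the density of $Z^1_1$. This scaling is familiar in the statistics of L\'evy processes \cite{AJ,Ma}.

For bounded Lipschitz $b,L,g$ and a confining Lipschitz $c$, we prove that if $\alpha_1>1$ and $\kappa_{\eps,h}\to\kappa<\infty$, then the value converges to the solution of a nonlocal HJB equation on $\R^n$. Its Hamiltonian $\bar H_\kappa$ is the long-run value of a control problem in which the frozen fast process is seen through Gaussian white noise. If $\kappa_{\eps,h}\to\infty$ and an observability condition holds, nothing is lost by hiding $Y$. For an uncontrolled dissipative $c$, the expressions in \eqref{two} are the endpoints $\bar H_\infty$ and $\bar H_0$ of this family. For Brownian slow noise, $\kappa_{\eps,h}=\eps/2$ for every $h$, so the limit is always given by $\bar H_0$. The transition is an effect of the jumps.

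There are three main difficulties. First, the cell problem is a partially observed ergodic control problem on a noncompact space. Such problems are usually treated under reachability, coupling or filter contraction conditions \cite{Pl,Bo,DKY}. We use the large jumps of $Z^2$ to produce one control that is nearly optimal for all initial states in a given ball, by a domination argument in the spirit of Platzman \cite{Pl}. Second, closeness of trajectories does not imply closeness of information, so $X$ has to be frozen in total variation. Stable processes admit no Girsanov transformation of the drift. We condition on the subordinator, as in \cite{XZ}, and absorb the drift error before the next sampling time. Third, the strategies are arbitrary and affect both the signal and its observation. We compare stable and Gaussian observations by a simulation based on Le Cam's theory \cite{LY}. Gaussian limits of adaptive experiments with a fixed unknown parameter are studied in \cite{Ad,HP}, and our queues of observations are a version of the reward stacks of bandit theory.

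Section 2 contains the assumptions and the results. Section 3 constructs the effective equations, Section 4 proves convergence, and Section 5 lists what remains open.

The letter $C$ denotes a constant that may change from line to line, and $\|\cdot\|_0$ is the supremum norm. A \emph{seed} $\chi$ is a uniform random variable independent of the noises. We split it freely into countably many independent seeds.

\section{Assumptions and the main results}

The first two assumptions are in force throughout.

\smallskip
\noindent$(\mathbf{A_b})$: The functions $b,L,g$ are bounded and continuous, and Lipschitz in $(x,y)$ uniformly in $v$.

\smallskip
\noindent$(\mathbf{A_c})$: The function $c$ is continuous, and Lipschitz in $(x,y)$ uniformly in $v$. For some $K,\beta>0$ we have $|c(x,0,v)|\le K$ and $\langle c(x,y,v),y\rangle\le K-\beta|y|^2$.

\smallskip
The next two, dissipativity and observability, are assumed only where stated.

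\smallskip
\noindent$(\mathbf{A_d})$: $\langle c(x,y,v)-c(x,y',v),y-y'\rangle\le-\beta|y-y'|^2$ for all $x,y,y',v$.

\smallskip
\noindent$(\mathbf{A_o})$: For each $x$, the space $\mathcal O_x$ separates the points of $\R^m$. Here $\mathcal O_x$ is the smallest vector space of functions that contains the components of $b(x,\cdot,v)$ for all $v\in U$ and, if $\alpha_2>1$, contains $|\nabla\phi|^2$ for each of its $C^1$ members $\phi$.

\begin{remark}
Condition $(\mathbf{A_o})$ holds if $y\mapsto b(x,y,\cdot)$ is injective, but it is weaker. For $\alpha_2>1$, $n=1$ and $m=2$, it holds for $b=\tanh(y_1+\log(1+e^{y_2}))$. Some condition is needed: if $b$ does not depend on $y$, then the samples are independent of $Z^2$.
\end{remark}

An \emph{$h$-strategy} is a sequence $\sigma=(\sigma_k)$ of Borel maps. It acts by
\[
v_s=\sigma_k(s,\chi,X_t,X_{t+h},\dots,X_{t+kh}),\qquad t+kh\le s<t+(k+1)h .
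\]
System \eqref{sys} is then solved uniquely, one step at a time. Let $u^{\eps,h}(t,x,y)$ be the supremum of \eqref{pay} over $h$-strategies, and let $u^\eps$ be the supremum over all controls progressively measurable with respect to the noises. Along a sequence $(\eps,h)\to(0,0)$, we write $u^{\eps,h}\Rightarrow u$ if for every $R$, locally uniformly in $(t,x)\in[0,T]\times\R^n$,
\begin{equation}\label{conv}
\sup_\sigma\sup_{|y|\le R}J^\eps(t,x,y,\sigma)\to u(t,x)\quad\text{and}\quad
\sup_\sigma\inf_{|y|\le R}J^\eps(t,x,y,\sigma)\to u(t,x).
\end{equation}
Thus $u^{\eps,h}\to u$ locally uniformly, and the limit can be approached without knowing the initial fast state.

We now define the cell problem. Fix $x,p\in\R^n$ and $\kappa\in[0,\infty)$. Under a measure $\Q$ on path space, let $Z^2$, a seed $\chi$ and a standard Brownian motion $\xi$ in $\R^n$ be independent. A \emph{$\kappa$-control} is a progressively measurable $U$-valued functional of $(\chi,\xi)$. Let
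\begin{equation}\label{frozen}
dY_s=c(x,Y_s,v_s)\,ds+dZ^2_s,\qquad Y_0=y.
\end{equation}
As usual in partially observed control \cite{FP}, let $\PP$ be the Girsanov transform of $\Q$ under which
\begin{equation}\label{obs}
d\xi_s=\sqrt\kappa\,b(x,Y_s,v_s)\,ds+dW_s
\end{equation}
with $W$ a Brownian motion independent of $(\chi,Z^2)$. A $0$-control is a randomized open-loop control. For $\kappa=\infty$ we take $\PP=\Q$, and the controls are the progressively measurable functionals of $(\chi,y,Z^2)$. In all cases, with expectation under $\PP$, set
\[
G^\kappa_S(x,p,y,v)=\E\int_0^Sr(x,p,Y_s,v_s)\,ds,\qquad V^\kappa_S(x,p,y)=\sup_vG^\kappa_S(x,p,y,v).
\]

\begin{thm}\label{thm1}
Assume $(\mathbf{A_b})$ and $(\mathbf{A_c})$. For every $\kappa\in[0,\infty]$ the limit
\[
\bar H_\kappa(x,p)=\lim_{S\to\infty}S^{-1}V^\kappa_S(x,p,y)
\]
exists and does not depend on $y$. It is continuous in $(x,p)$, convex and $\|b\|_0$-Lipschitz in $p$, and nondecreasing in $\kappa$. It is jointly continuous in $(\kappa,x,p)$ for $\kappa<\infty$.
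\end{thm}

Let $\bar u_\kappa$ be the solution of the effective HJB equation
\begin{equation}\label{HJB}
\partial_tu-(-\Delta)^{\alpha_1/2}u+\bar H_\kappa(x,\nabla u)-\lambda u=0,\qquad u(T,\cdot)=g.
\end{equation}
It is the mild solution if $\alpha_1>1$. It is the viscosity solution if $\alpha_1\le1$, $\kappa\in\{0,\infty\}$ and $(\mathbf{A_d})$ holds. See Section 3.2 for both. Define the threshold
\[
h_*(\eps)=\eps^{\alpha_1/(2-\alpha_1)}\quad\text{if }1<\alpha_1<2,\qquad h_*(\eps)=\eps\quad\text{if }\alpha_1\le1 .
\]
For $1<\alpha_1<2$ we have $\kappa_{\eps,h}=I(h_*/h)^{2/\alpha_1-1}$. Our main result is the following.

\begin{thm}\label{thm2}
Assume $(\mathbf{A_b})$ and $(\mathbf{A_c})$, and let $1<\alpha_1\le2$. Let $(\eps,h)\to(0,0)$ with $\kappa_{\eps,h}\to\kappa\in[0,\infty]$.

\noindent{\rm(i)} If $\kappa<\infty$, then $u^{\eps,h}\Rightarrow\bar u_\kappa$. In particular, for $\alpha_1=2$ the limit is $\bar u_0$ however fast $h\to0$.

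\noindent{\rm(ii)} If $\kappa=\infty$ and $(\mathbf{A_o})$ holds, then $u^{\eps,h}\Rightarrow\bar u_\infty$, and $u^\eps$ has the same limit.
\end{thm}

\begin{thm}\label{thm3}
Assume $(\mathbf{A_b})$, $(\mathbf{A_c})$ and $(\mathbf{A_d})$, and let $0<\alpha_1\le1$. Let $(\eps,h)\to(0,0)$. If $h/\eps\to\infty$, then $u^{\eps,h}\Rightarrow\bar u_0$. If $h/\eps\to0$ and $(\mathbf{A_o})$ holds, then $u^{\eps,h}\Rightarrow\bar u_\infty$, and $u^\eps$ has the same limit.
\end{thm}

For the fast dynamics considered in \cite{ZZZ}, these theorems give the following.

\begin{cor}\label{cor}
Assume $(\mathbf{A_b})$, $(\mathbf{A_c})$ and $(\mathbf{A_d})$, with $c$ independent of $v$. Let $(\eps,h)\to(0,0)$.

\noindent{\rm(i)} The expressions in \eqref{two} equal $\bar H_\infty$ and $\bar H_0$, respectively. Wherever they differ, $\bar H_\kappa<\bar H_\infty$ for all $\kappa<\infty$.

\noindent{\rm(ii)} Suppose that $1<\alpha_1<2$, that $(\mathbf{A_o})$ holds and that $\bar u_0\not\equiv\bar u_\infty$. Then $u^{\eps,h}\Rightarrow\bar u_\infty$ if and only if $h/h_*\to0$.

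\noindent{\rm(iii)} Suppose that $\alpha_1=2$ or that $h/h_*\to\infty$. Put $\bar b(x,v)=\int b(x,y,v)\mu^x(dy)$. Let $d\bar X_s=\bar b(\bar X_s,v_s)ds+dZ^1_s$, with the same initial point and control process as $X$. Then $\E\sup_{t\le s\le T}|X_s-\bar X_s|\to0$, uniformly over $h$-strategies.
\end{cor}

\begin{remark}
The intermediate limits are in general different from both endpoints. Take $n=m=1$, $U=[-1,1]$, $b=\tanh y$, $c=-y$, $L=-v\tanh y$ and $g=0$. Then $\bar H_\kappa$ is a constant $\Phi(\kappa)$, and $\bar u_\kappa=\Phi(\kappa)(1-e^{-\lambda(T-t)})/\lambda$. We have $\Phi(0)=0$ and $\Phi(\infty)=\int|\tanh y|\,\mu(dy)$. For $0<\kappa<\infty$, the control $v_s=\sin(a(\xi_s-\xi_{s-\delta}))$ has long-run reward
\[
a\sqrt\kappa\int_0^\delta\E_\mu[\tanh Y_0\tanh Y_s]\,ds+O(a^2).
\]
This is positive if first $\delta>0$ and then $a>0$ are chosen small. Hence $0<\Phi(\kappa)<\Phi(\infty)$. By continuity of $\Phi$, a continuum of different limits occurs.
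\end{remark}

\section{The effective nonlocal HJB equations}

\subsection{The effective Hamiltonian}

\begin{lem}\label{lyap}
Let $w(y)=(1+|y|^2)^{\alpha_2/4}$. There are constants $C,R_0$ such that, for every control, every $s\ge0$ and every integrable stopping time $\theta$, the solution of \eqref{frozen} satisfies
\[
\E w(Y_s)\le w(y)+C,\qquad \E w(Y_\theta)\le w(y)+C\,\E\theta,\qquad \E\inf\{s:|Y_s|\le R_0\}\le w(y).
\]
The first bound also holds for \eqref{sys}, uniformly in $\eps$.
\end{lem}

\begin{proof}
The Hessian of $w$ is bounded and $|w(y+z)-w(y)|\le|z|^{\alpha_2/2}$, so $(-\Delta)^{\alpha_2/2}w$ is bounded. By $(\mathbf{A_c})$,
\[
c\cdot\nabla w-(-\Delta)^{\alpha_2/2}w\le C-\tfrac12\alpha_2\beta w
\]
uniformly in $(x,v)$. Choose $R_0$ so that the right side is at most $-1$ for $|y|>R_0$. The claims follow from It\^o's formula and localization.
\end{proof}

Call a control \emph{simple} if it takes finitely many values and is constant on the intervals of a grid $2^{-j}\mathbb N$. For $\kappa<\infty$ we also require that it depend on $\xi$ only through the values on this grid.

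\begin{lem}\label{fin}
Fix $S$. For a control process kept fixed under $\Q$, the payoff $G^\kappa_S$ is locally Lipschitz in $(x,p,y)$, and also in $\sqrt\kappa$ if $\kappa<\infty$. The constants do not depend on the control. The payoff of any control is a limit of payoffs of simple controls. For $\kappa<\infty$ this approximation is locally uniform in $y$.
\end{lem}

\begin{proof}
Mark a second set of parameters by primes. Gr\"onwall's inequality gives $\sup_{s\le S}|Y_s-Y'_s|\le C_S(|x-x'|+|y-y'|)$. For finite $\kappa,\kappa'$, the relative entropy of the two measures $\PP$ up to time $S$ is $\frac12\E\int_0^S|\sqrt\kappa\,b-\sqrt{\kappa'}\,b'|^2ds$. Pinsker's inequality gives the first claim.

Every control process is a limit in $ds\otimes\Q$-measure of finite-valued adapted step processes \cite[Lemma 3.2.6]{Kr}. By martingale convergence these may be taken simple. Along such a sequence $Y$ converges uniformly in probability, and the entropy tends to zero. Hence the payoffs converge. Uniformity in $y$ follows from the first claim.
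\end{proof}

\begin{prop}\label{erg}
The limit $\bar H_\kappa$ exists and is independent of $y$. For every $R$ there is a function $\omega_R(S)$, tending to zero as $S\to\infty$, with the following property. For all $\kappa\in[0,\infty]$, $x\in\R^n$, $|p|\le R$ and $S\ge1$, there is one $\kappa$-control $\hat v$ such that
\[
\bar H_\kappa(x,p)-\omega_R(S)\le\frac{G_S^\kappa(x,p,y,\hat v)}S\le\frac{V_S^\kappa(x,p,y)}S\le\bar H_\kappa(x,p)+\omega_R(S)\qquad\text{for all }|y|\le R.
\]
\end{prop}

\begin{proof}
We drop $\kappa,x,p$ from the notation. Constants depend on them only through a bound for $|p|$. Put $M_S=\sup_{|y|\le R_0}V_S(y)$. For an integrable stopping time $\theta$, let $v^\theta$ be the control obtained from $v$ by fixing the history up to $\theta$ and shifting time. We compare the intervals $[0,S]$ and $[\theta,\theta+S]$, and use the strong Markov property of the noises and the multiplicativity of the Girsanov density. This gives
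\begin{equation}\label{shift}
G_S(y,v)\le C\,\E\theta+\E\,G_S(Y_\theta,v^\theta).
\end{equation}
With the hitting time of Lemma \ref{lyap}, we obtain a constant $C_1$, independent of $S$, such that
\begin{equation}\label{def}
d(y,v):=M_S+C_1w(y)-G_S(y,v)\ge0\qquad\text{for all }y,v .
\end{equation}

\textbf{Step 1} (a good initial law). Let $\rho$ be the probability density proportional to $(1+|z|)^{-m-\alpha_2}$. The L\'evy measure of $Z^2$ dominates a multiple of $\rho$. We may therefore write $Z^2=Z'+Z''$ with independent L\'evy terms, where $Z''$ is compound Poisson with jump density $\rho$. Let $\theta$ be the first jump time of $Z''$. Given the history strictly before $\theta$, the point $Y_\theta$ has density
\[
\rho(\cdot-Y_{\theta-})\ge(1+|Y_{\theta-}|)^{-m-\alpha_2}\rho .
\]
For $\kappa<\infty$ the control $v^\theta$ does not depend on the size of this jump. For $\kappa=\infty$ it depends on it through the new initial state, which is allowed. Put $D=\inf_v\int d(z,v)\rho(z)dz$. Since $d\ge0$,
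\[
\E\,d(Y_\theta,v^\theta)\ge D\,\E(1+|Y_{\theta-}|)^{-m-\alpha_2}.
\]
Let $|y|\le R_0$. Lemma \ref{lyap} bounds $\E w(Y_\theta)$, and hence $\E w(Y_{\theta-})$. So the last expectation is at least a constant $c_1>0$. Now \eqref{shift} gives $G_S(y,v)\le M_S+C-c_1D$. The supremum of the left side over $|y|\le R_0$ and $v$ is $M_S$, so $D\le C/c_1$. Thus there is a control $v^*$ with
\begin{equation}\label{star}
\int d(z,v^*)\rho(z)\,dz\le C,
\end{equation}
where $C$ does not depend on $S$.

\textbf{Step 2} (one control for all initial states). Fix $R'$, $\gamma>0$ and $v_0\in U$. Let $\hat v$ hold $v_0$ until a time $S_0$, and then apply $v^*$ to the new observations. Choose $S_0$ so that $\PP(\theta>S_0)\le\gamma$. On $\{\theta\le S_0\}$, condition on all of the noise except the size $z$ of the first jump of $Z''$. By Gr\"onwall's inequality, $z\mapsto Y_{S_0}$ has an inverse with Lipschitz constant $e^{CS_0}$. On this event $Y_{S_0}$ therefore has a density bounded by $\|\rho\|_0e^{CmS_0}$.

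Together with Lemma \ref{lyap}, this shows that for $|y|\le R'$ the law of $Y_{S_0}$ is at most $C_{R',\gamma}\,\rho$ plus a measure of mass $2\gamma$. We have $M_S-G_S(\cdot,v^*)\le\min\{d(\cdot,v^*),CS\}$. By \eqref{star},
\begin{equation}\label{univ}
G_S(y,\hat v)\ge\E G_S(Y_{S_0},v^*)-CS_0\ge M_S-C_{R',\gamma}-C\gamma S,\qquad|y|\le R'.
\end{equation}

\textbf{Step 3} (the limit). Cut $[0,NS]$ into $N$ equal intervals. By \eqref{def} and Lemma \ref{lyap}, $M_{NS}\le N(M_S+C)$. Restarting $\hat v$ on each interval gives
\[
M_{NS}\ge N\big(M_S-C_{R',\gamma}-C\gamma S-CS(R')^{-\alpha_2/2}\big).
\]
Hence $\sup_N|M_{NS}/(NS)-M_S/S|\to0$ as $S\to\infty$, uniformly in $\kappa$, $x$ and bounded $p$. Since $|M_S-M_{S'}|\le C|S-S'|$, the ratio $M_S/S$ converges with the same uniformity. The proposition follows from \eqref{def} and \eqref{univ}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
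Continuity follows from Lemma \ref{fin} and the uniform convergence just proved. The function $V_S^\kappa/S$ is a supremum of affine functions of $p$ with slopes bounded by $\|b\|_0$.

Let $\kappa'<\kappa<\infty$ and $a=\sqrt{\kappa'/\kappa}$. Generate a Brownian motion $W'$ from the seed, and apply a $\kappa'$-control to $a\xi+\sqrt{1-a^2}\,W'$. This is a $\kappa$-control with the same payoff. Finally, under $\PP$ a simple $\kappa$-control is a functional of $(\chi,W,y,Z^2)$. Absorbing $W$ into the seed makes it an $\infty$-control.
\end{proof}

\subsection{Solutions of the effective equation}

Let $\alpha_1>1$, and let $P_s$ be the semigroup of $Z^1$. A mild solution of \eqref{HJB} is a bounded continuous function $u$, with $\nabla u$ bounded and continuous for $t<T$, such that
\begin{equation}\label{mild}
u(t)=P_{T-t}g+\int_t^TP_{s-t}\big[\bar H_\kappa(\cdot,\nabla u(s))-\lambda u(s)\big]ds .
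\end{equation}
We have $\|\nabla P_s\phi\|_0\le Cs^{-1/\alpha_1}\|\phi\|_0$, and this singularity is integrable. Also $|\bar H_\kappa(x,0)|\le\|L\|_0$. The right side of \eqref{mild} is therefore a contraction for the norm $\sup_te^{-A(T-t)}(\|u(t)\|_0+\|\nabla u(t)\|_0)$ when $A$ is large. So the mild solution exists and is unique.

Now assume $(\mathbf{A_d})$. Two solutions of \eqref{frozen} with parameters $x,x'$ and the same initial point, control and noise stay within distance $C|x-x'|$ for all time. For $\kappa\in\{0,\infty\}$ we have $\PP=\Q$, and hence
\[
|\bar H_\kappa(x,p)-\bar H_\kappa(x',p')|\le C(1+|p|)|x-x'|+C|p-p'|.
\]
Under this standard condition, \eqref{HJB} has a unique bounded uniformly continuous viscosity solution, and it is Lipschitz in $x$; see \cite{BI,JK}. We use this solution when $\alpha_1\le1$, and construct it on $[-1,T]\times\R^n$.

\section{Convergence by a probabilistic method}

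In this section $\alpha=\alpha_1$. For the system \eqref{sys} started from $(x,y)$ at time $0$, define the mean reward over a block of length $\ell$ by
\[
\B_\ell(x,p,y,\sigma)=\frac1\ell\,\E\int_0^\ell r(X_s,p,Y_s,v_s)\,ds .
\]
We first determine the best value of $\B_\ell$ on short blocks, and then sum over blocks.

\subsection{Freezing the slow variable}

Write $Z^1=B\circ\Theta$, where $B$ is a standard Brownian motion and $\Theta$ is an independent $\alpha/2$-stable subordinator. For $\alpha=2$ take $\Theta_s=2s$. Then $\E\Theta_s^{-1}=Cs^{-2/\alpha}<\infty$. The density $f$ is smooth and positive, and is a mixture of Gaussian densities. By convexity, $I\le\E\Theta_1^{-1}$, and the relative entropy of $f(\cdot-a)$ with respect to $f(\cdot-a')$ is at most $\frac12|a-a'|^2\,\E\Theta_1^{-1}$.

Let $\varphi_\alpha$ be the density of $\sqrt I\,Z^1_1$, and let $\varphi_2$ be the standard Gaussian density. Both have the identity as Fisher information matrix. Suppose that two sequences are generated by adding independent noises, with the same one of these densities, to shifts $a_k$ and $a_k'$ that are functions of the past. The chain rule for entropy and Pinsker's inequality show that their laws $\Pi,\Pi'$ satisfy
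\begin{equation}\label{chain}
\|\Pi-\Pi'\|_{TV}^2\le C\,\E_\Pi\sum_k|a_k-a_k'|^2 .
\end{equation}

In the \emph{sampled cell model} $\M=\M(\varphi,\tau,\kappa)$, the state follows \eqref{frozen}. At time $(k+1)\tau$ the controller receives
\[
z_k=\sqrt{\kappa/\tau}\int_{k\tau}^{(k+1)\tau}b(x,Y_s,v_s)\,ds+\zeta_k,
\]
where the $\zeta_k$ are independent with density $\varphi$. A strategy chooses the control path on $[k\tau,(k+1)\tau)$ from $\chi,z_0,\dots,z_{k-1}$. We denote its payoff on $[0,S]$ by $G_S^\M(x,p,y,\sigma)$. When $\tau=h/\eps$, we identify these strategies with $h$-strategies by rescaling time and setting $z_k=\sqrt I\,h^{-1/\alpha}(X_{(k+1)h}-X_{kh})$.

Start \eqref{sys} from $(x',y)$ with any control. Let $\tilde Y$ solve its fast equation with $X$ replaced by $x$, and with the same initial point, noise and control process. We have $\E[1\wedge\sup_{s\le t}|Z^1_s|^2]\le Ct$. Gr\"onwall's inequality therefore gives
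\begin{equation}\label{gron}
\Big\|1\wedge\sup_{s\le\eps S}\big(|X_s-x|+|Y_s-\tilde Y_s|\big)\Big\|_{L^2}\le C_S\big(|x-x'|+\sqrt\eps\big).
\end{equation}
The control here is still computed from the true samples. The next lemma freezes the samples as well.

\begin{lem}\label{freeze}
Let $\alpha>1$ and $\M=\M(\varphi_\alpha,h/\eps,\kappa_{\eps,h})$. For every strategy $\sigma$,
\[
\big|S\,\B_{\eps S}(x',p,y,\sigma)-G^\M_S(x,p,y,\sigma)\big|\le C_S(1+|p|)(1+\sqrt{\kappa_{\eps,h}})\big(|x-x'|+\sqrt\eps\big).
\]
\end{lem}

\begin{proof}
Put $e_s=b(X_s,Y_s,v_s)-b(x,\tilde Y_s,v_s)$. Only the steps with $(k+1)h\le\eps S$ influence the control. Summing over these steps, define
\[
\psi_l=\sum_k\int_{kh}^{(k+1)h}e_s\,\frac{\mathbf 1\{\Theta_s<l\le\Theta_{(k+1)h}\}}{\Theta_{(k+1)h}-\Theta_s}\,ds,\qquad \tilde B_l=B_l+\int_0^l\psi_{l'}\,dl' .
\]
Thus the error made at time $s$ is spread over the Brownian time that remains before the next sample. By construction,
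\[
X_{(k+1)h}-X_{kh}=\int_{kh}^{(k+1)h}b(x,\tilde Y_s,v_s)\,ds+\tilde B_{\Theta_{(k+1)h}}-\tilde B_{\Theta_{kh}} .
\]
So, after rescaling time, $(z,v,\tilde Y)$ is exactly the output of $\M$ with the strategy $\sigma$, when its noises $\zeta_k$ are computed from $\tilde B\circ\Theta$.

Condition on $(\chi,\Theta,Z^2)$. The variable $e_s$ depends on $B$ only through its path up to $\Theta_s$, so $\psi$ is adapted to $B$. F\"ollmer's inequality \cite[Proposition 1]{Le} states that the law of a Brownian motion with adapted drift $\psi$ has entropy at most $\frac12\E\int|\psi_l|^2dl$ relative to Wiener measure.

Unconditionally, $e_s$ is independent of $\Theta_{(k+1)h}-\Theta_s$. By Minkowski's inequality,
\[
\Big(\E\int_{\Theta_{kh}}^{\Theta_{(k+1)h}}|\psi_l|^2dl\Big)^{1/2}
\le C\int_{kh}^{(k+1)h}\|e_s\|_{L^2}\,((k+1)h-s)^{-1/\alpha}ds\le Ch^{1-1/\alpha}\sup_{s\le\eps S}\|e_s\|_{L^2}.
\]
This is where $\alpha>1$ is used. There are at most $\eps S/h$ steps. Hence the laws of $(\chi,\Theta,Z^2,\tilde B)$ and $(\chi,\Theta,Z^2,B)$ differ in total variation by at most $C\sqrt{S\kappa_{\eps,h}}\sup_s\|e_s\|_{L^2}$. Estimate \eqref{gron} bounds $\|e_s\|_{L^2}$, and also the cost of replacing $(X,Y)$ by $(x,\tilde Y)$ in the reward.
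\end{proof}

\subsection{Replacing stable observations by Gaussian ones}

\begin{lem}\label{sim}
Fix $x,p,S,R$. Let $\M_j=\M(\varphi,\tau_j,\kappa_j)$ and $\M'_j=\M(\varphi',\tau'_j,\kappa'_j)$, where $\varphi,\varphi'\in\{\varphi_\alpha,\varphi_2\}$. Suppose that $\tau_j,\tau_j'\to0$ and $\kappa_j,\kappa_j'\to\kappa<\infty$. For any strategies $\sigma_j$ of $\M_j$ there are strategies $\sigma_j'$ of $\M_j'$ such that
\[
\sup_{|y|\le R}\big|G_S^{\M_j}(x,p,y,\sigma_j)-G_S^{\M'_j}(x,p,y,\sigma'_j)\big|\to0 .
\]
\end{lem}

\begin{proof}
We omit the index $j$ except on $\kappa_j,\kappa_j'$.

\textbf{Step 1} (a constant signal). Fix $\eta>0$, and put $N=\lfloor\eta/\tau\rfloor$ and $N'=\lfloor\eta/\tau'\rfloor$. For $q\in\R^n$ with $|q|\le\|b\|_0$, let $\Pi_q$ be the law of $N$ independent variables with density $\varphi(\cdot-\sqrt{\kappa_j\tau}\,q)$. Define $\Pi'_q$ likewise from the primed data.

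A location family with a smooth positive density and finite Fisher information is locally asymptotically normal \cite[Theorem 7.2 and Lemma 7.6]{vdV}. So the likelihood ratios of both families converge in law to those of the Gaussian family $\mathcal N(\sqrt{\kappa\eta}\,q,\mathrm{Id})$. For a finite parameter set, such convergence implies that the Le Cam distance tends to zero. For dominated families on Euclidean spaces, this means that Markov kernels carry each family to the other with a total variation error tending to zero \cite{LY}. By \eqref{chain}, both families are Lipschitz in $q$ in total variation, uniformly in $j$. Using finite nets of parameters, we obtain Markov kernels $\mathcal K$ with
\[
\delta:=\sup_q\|\mathcal K\Pi'_q-\Pi_q\|_{TV}\to0 .
\]

Now let $\eta\to0$ so slowly that $\tau/\eta$, $\tau'/\eta$ and $\delta/\eta$ tend to zero. Then choose finite sets $A$ of finitely supported probability measures on $U$ that become dense in the Wasserstein metric, so slowly that $|A|\eta\to0$.

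\textbf{Step 2} (the strategy). The controller of $\M'$ runs a virtual copy of $\sigma$ up to virtual time $S+1$. It keeps a queue of observations for each $a\in A$, initially empty. At virtual step $k$, the copy proposes a control path. Label the step by a point $a\in A$ nearest to the normalized occupation measure of this path.

If queue $a$ is empty, the controller plays a \emph{round}. This consists of $N'$ real steps, each with normalized occupation measure $a$. It applies $\mathcal K$ to the $N'$ observations and puts the $N$ outputs into queue $a$. In either case it then removes the first entry of queue $a$ and hands it to the copy as $z_k$. This defines $\sigma'$, which does not depend on $y$.

The virtual control $v$ and the real control $v'$ are deterministic functions of $z=(z_k)$ and the seed of $\sigma$. Extend both by a constant after they end. If $k_a$ of the first $k$ steps have label $a$, then $\lceil k_a/N\rceil$ rounds with this label have been played. There are thus at most $C/\eta$ rounds, and
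\[
\sum_{a\in A}\big|\lceil k_a/N\rceil N'\tau'-k_a\tau\big|\le|A|\eta+C\Big|\frac{N'\tau'}{N\tau}-1\Big|\to0 .
\]
Consequently the real and virtual clocks differ by $o(1)$. Moreover, uniformly for $\phi$ in any compact subset of $C(U)$,
\begin{equation}\label{occ}
\sup_{s\le S+2}\Big|\int_0^s\big(\phi(v_{s'})-\phi(v'_{s'})\big)ds'\Big|=o(1).
\end{equation}
These bounds are uniform in $z$ and in the seed.

\textbf{Step 3} (the paths). Fix the path of $Z^2$, the seed of $\sigma$, and $|y|\le R$. From now on constants and $o(1)$ terms may depend on the path of $Z^2$, but not on the seed, $y$ or $z$. Let $Y,Y'$ solve \eqref{frozen} with the controls $v,v'$. On $[0,S+2]$, the functions $Y-Z^2$ and $Y'-Z^2$ are uniformly bounded and Lipschitz. Hence $Y$ can be approximated uniformly by a step function, on a partition that depends only on $Z^2$ and the accuracy. By \eqref{occ} and Gr\"onwall's inequality,
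\begin{equation}\label{paths}
\sup_{s\le S+2}|Y_s-Y'_s|+\Big|\int_0^S\big(r(x,p,Y_s,v_s)-r(x,p,Y'_s,v'_s)\big)ds\Big|=o(1).
\end{equation}
Since $Z^2$ is continuous at almost every time, we also have
\begin{equation}\label{osc}
\int_0^{S+2}\sup_{s'\le S+2,\ |s'-s|\le l}|Y'_{s'}-Y'_s|^2\,ds\to0\qquad\text{as }l\to0,
\end{equation}
uniformly in the control.

\textbf{Step 4} (the laws). We claim that the law of $z$ under $\sigma'$ in $\M'$ is within $o(1)$, in total variation, of its law under $\sigma$ in $\M$. Suppose that round $i$ has label $a$ and starts at real time $s_i$. Put $q_i=\int b(x,Y'_{s_i},u)\,a(du)$.

First replace the shift in each real observation of round $i$ by $\sqrt{\kappa_j'\tau'}\,q_i$. By \eqref{chain} and \eqref{osc}, the total cost is $o(1)$. The entries produced by round $i$ now have conditional law $\mathcal K\Pi'_{q_i}$. Replace this law by $\Pi_{q_i}$, at total cost at most $C\delta/\eta=o(1)$.

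Let $i(k)$ be the round that supplies $z_k$. Both $i(k)$ and $q_{i(k)}$ are determined by $z_0,\dots,z_{k-1}$, and the noises in unused entries are independent of these variables. After the two replacements, $z_k$ therefore has conditional density $\varphi(\cdot-\sqrt{\kappa_j\tau}\,q_{i(k)})$. In $\M$ the same formula holds with $q_{i(k)}$ replaced by
\[
\bar q_k=\tau^{-1}\int_{k\tau}^{(k+1)\tau}b(x,Y_s,v_s)\,ds .
\]
By \eqref{chain}, it remains to show that $\tau\sum_k|q_{i(k)}-\bar q_k|^2=o(1)$.

Put $l=(|A|\eta)^{1/2}$. Call a round \emph{stale} if its first and last used entries are used more than $l$ apart in virtual time. Rounds with the same label are used in disjoint intervals, so there are at most $C|A|/l$ stale rounds. Their contribution to the sum is at most $C|A|\eta/l=Cl$. For all other rounds $|s_{i(k)}-k\tau|\le l+o(1)$, because the first entry of a round is used at once. Their contribution is $o(1)$ by \eqref{paths}, \eqref{osc} and the density of $A$. This proves the claim.

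By the claim and \eqref{paths}, the two payoffs conditional on $Z^2$ differ by $o(1)$ along any sequence $|y_j|\le R$. Dominated convergence completes the proof.
\end{proof}

\subsection{Recovering the fast variable}

\begin{lem}\label{probe}
Let $\alpha<2$ and $h/h_*\to0$, and assume $(\mathbf{A_o})$. Fix $x$, $R$ and $\gamma>0$. There is $\delta>0$ such that the following holds for all small $\eps$ in the sequence. There are a deterministic control on an interval of length at most $\gamma\eps$, and a function $\hat y$ of the samples in this interval, such that
\[
\PP(|\hat y-Y_0|>\gamma)\le\gamma\qquad\text{whenever }|X_0-x|\le\delta,\ |Y_0|\le R .
\]
\end{lem}

\begin{proof}
Call a continuous function $\phi$ \emph{estimable} if this statement holds, for all $R$ and $\gamma$, with $\phi(Y_0)$ in place of $Y_0$. Over a time $\eps s$ with $s$ small, both $X$ and $Y$ move little in probability, uniformly in the control. Estimates can therefore be run one after another. In particular, the estimable functions form a vector space.

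Hold a control value $u$ for $N=\lfloor\eps s/h\rfloor$ steps, and note that $N\to\infty$. The quotient $(X_{(k+1)h}-X_{kh})/h$ is the mean of $b(X,Y,u)$ over the step plus $h^{1/\alpha-1}\zeta_k$, where the $\zeta_k$ are independent with density $f$. If $s$ and $\delta$ are small, then with high probability all these means are close to $b(x,Y_0,u)$. Take the coordinatewise median of the quotients. The median is $1$-Lipschitz for the maximum norm, and the median of the $\zeta_k$ is of order $N^{-1/2}$ in probability. The error caused by the noise is thus of order
\[
h^{1/\alpha-1}N^{-1/2}\sim\big(s\,\eps h^{1-2/\alpha}\big)^{-1/2}\to0 .
\]
So the components of $b(x,\cdot,u)$ are estimable.

Now let $\alpha_2>1$, and let $\phi\in C^1$ be estimable. Fix a large integer $N$. For $0\le i<N$, as $s\to0$,
\[
s^{-1/\alpha_2}\big(\phi(Y_{\eps(i+1)s})-\phi(Y_{\eps is})\big)-\nabla\phi(Y_0)\cdot\zeta'_i\to0
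\]
in probability, uniformly in the control. Here the $\zeta_i'$ are the normalized increments of $Z^2$, and the drift contributes only a term of order $s^{1-1/\alpha_2}$. By the law of large numbers, the mean absolute value of the rescaled increments of $\phi(Y)$ is close to a known positive multiple of $|\nabla\phi(Y_0)|$. Fix a small $s$ and round it to a multiple of $h/\eps$. Then estimate each $\phi(Y_{\eps is})$ with a tolerance much smaller than $s/N$. This shows that $|\nabla\phi|^2$ is estimable.

Hence every member of $\mathcal O_x$ is estimable. By $(\mathbf{A_o})$ and compactness, there are $\phi_1,\dots,\phi_k\in\mathcal O_x$ and $\gamma'>0$ such that, on the ball of radius $R$, $\max_i|\phi_i(y)-\phi_i(y')|\le2\gamma'$ implies $|y-y'|\le\gamma$. Estimate these functions to within $\gamma'$, and let $\hat y$ be a point of the ball that fits the estimates best.
\end{proof}

\subsection{Estimates on one block}

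Fix a sequence $(\eps,h)\to(0,0)$. We say that $(U_\kappa)$, respectively $(L_\kappa)$, holds if for all $R,\gamma>0$ there are block lengths $\ell\in h\mathbb N$ with $\ell\to0$ such that the corresponding statement below is true far enough along the sequence.

\smallskip
\noindent$(U_\kappa)$: $\B_\ell(x,p,y,\sigma)\le\bar H_\kappa(x,p)+\gamma$ for all $h$-strategies $\sigma$ and all $|x|,|p|,|y|\le R$.

\smallskip
\noindent$(L_\kappa)$: There is a Borel choice $\sigma_{x,p}$ from a finite set of $h$-strategies such that $\B_\ell(x,p,y,\sigma_{x,p})\ge\bar H_\kappa(x,p)-\gamma$ for all $|x|,|p|,|y|\le R$.

\begin{prop}\label{block}
{\rm(a)} $(U_\infty)$ and $(L_0)$ always hold, and $(U_\infty)$ extends to all adapted controls.

\noindent{\rm(b)} If $h/\eps\to\infty$, then $(U_0)$ holds.

\noindent{\rm(c)} If $\alpha>1$, $h/\eps\to0$ and $\kappa_{\eps,h}\to\kappa<\infty$, then $(U_\kappa)$ and $(L_\kappa)$ hold.

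\noindent{\rm(d)} If $\alpha<2$, $h/h_*\to0$ and $(\mathbf{A_o})$ holds, then $(L_\infty)$ holds.
\end{prop}

\begin{proof}
In each case $\ell$ will not depend on $(x,p)$. By compactness and the continuity of $\bar H_\kappa$, it is enough to fix $(x,p)$ and to prove the estimate for all $|y|\le R$ and all initial slow states $x'$ near $x$. For the lower bounds one strategy must serve all these initial states.

(a), (b). Choose $\ell\in h\mathbb N$ with $\ell\to0$ and $\ell/\eps\to\infty$. In case (b) take $\ell=h$. By Lemma \ref{lyap}, choose $R'\ge R$ so that $\sup_s\PP(|Y_s|>R')$ is small. Then choose $S$ so that $\omega_{R'}(S)$ is small. Cut $[0,\ell]$ into pieces of length $\eps S$ and a negligible remainder. With high probability $X$ stays near $x$ on $[0,\ell]$. By \eqref{gron} we may replace $(X,Y)$ on each piece by $(x,\tilde Y)$, with $\tilde Y$ restarted from $Y$.

Given the past and the whole path of $Z^1$, the control on a piece is an $\infty$-control. In case (b) it is deterministic given the seed, because no new sample arrives. Proposition \ref{erg} gives the upper bounds. For $(L_0)$, use on each piece the $0$-control $\hat v$ of that proposition, with $\xi$ generated from a new seed.

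(c). Choose $S$ with $\omega_R(S)$ small, and let $\ell=h\lceil\eps S/h\rceil$. Then $\ell/(\eps S)\to1$. By Lemma \ref{freeze} it suffices to prove the bounds for $G_S^\M/S$, where $\M=\M(\varphi_\alpha,h/\eps,\kappa_{\eps,h})$. Index the sequence by $j$, and let $\M'=\M(\varphi_2,2^{-j},\kappa)$. The observations in $\M'$ are the normalized increments of the process \eqref{obs}, so every strategy of $\M'$ is a $\kappa$-control. Lemma \ref{sim} and Proposition \ref{erg} give $(U_\kappa)$.

By Lemma \ref{fin}, the payoff of $\hat v$ is approximated by payoffs of strategies of $\M'$, uniformly for $|y|\le R$. Lemma \ref{sim}, with the two models interchanged, gives $(L_\kappa)$.

(d). Choose an integer $S$ with $\omega_R(S)$ small. Restrict the $\infty$-controls to take values in a finite set $U_0$ and to be constant on the intervals of a dyadic grid of step $\eta=S/N$. By Lemma \ref{fin}, applied at a finite net of points $y$, we can choose $U_0$ and $\eta$ so that this lowers $V^\infty_S$ arbitrarily little for $|y|\le R$. By dynamic programming the restricted value is $F_0$, where $F_N=0$ and
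\[
F_i=\max_{u\in U_0}Q_i(\cdot,u),\qquad Q_i(y,u)=\E\Big[\int_0^\eta r(x,p,Y_s,u)\,ds+F_{i+1}(Y_\eta)\Big].
\]
Here $Y$ solves \eqref{frozen} with the constant control $u$. These functions are bounded and Lipschitz in $y$.

In \eqref{sys}, start the procedure of Lemma \ref{probe}, with parameters $R',\gamma'$, at the first sampling time after $\eps i\eta$. Then hold a maximizer of $Q_i(\hat y,\cdot)$ until time $\eps(i+1)\eta$. At any point $y'$, this choice falls short of $F_i(y')$ by at most $C(1\wedge|\hat y-y'|)$. The procedure takes time at most $\eps\gamma'+h$, during which the fast state moves little in probability. By \eqref{gron} and the Markov property at the end of the procedure,
\[
\E\Big[\frac1\eps\int_{\eps i\eta}^{\eps(i+1)\eta}r(x,p,\tilde Y_s,v_s)\,ds+F_{i+1}(\tilde Y_{\eps(i+1)\eta})\Big]\ge\E F_i(\tilde Y_{\eps i\eta})-\gamma'' .
\]
Here $\gamma''$ can be made arbitrarily small by taking first $R'$ large, then $\gamma'$ small, and then $|x'-x|$ and $\eps$ small. Summing over the $N$ stages and using \eqref{gron} again proves $(L_\infty)$.
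\end{proof}

\subsection{Proofs of Theorems \ref{thm2} and \ref{thm3}}

\begin{prop}\label{ver}
Suppose that $\alpha>1$, or that $(\mathbf{A_d})$ holds and $\kappa\in\{0,\infty\}$. Under $(U_\kappa)$, the first quantity in \eqref{conv} is at most $\bar u_\kappa+o(1)$. Under $(L_\kappa)$, the second is at least $\bar u_\kappa-o(1)$. Both bounds are locally uniform in $(t,x)$.
\end{prop}

\begin{proof}
Write $u=\bar u_\kappa$, $H=\bar H_\kappa$ and $t_i=t+i\ell$. Let $\sigma^i$ be the continuation of the strategy $\sigma$ given the history up to $t_i$. Since $b$ is bounded, Lemma \ref{lyap} gives
\begin{equation}\label{tight}
\sup_{s\le T}\PP(|X_s|\vee|Y_s|>R)\to0\qquad\text{as }R\to\infty,
\end{equation}
uniformly in $\eps$, in the control, and for bounded initial data.

\textbf{Case 1} ($\alpha>1$). Mollify $u$ in $x$, apply It\^o's formula and \eqref{mild}, and remove the mollification. This gives
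\[
J^\eps-u(t,x)=\E\int_t^Te^{-\lambda(s-t)}\big[r(X_s,\nabla u(s,X_s),Y_s,v_s)-H(X_s,\nabla u(s,X_s))\big]ds .
\]
Put $p_i=\nabla u(t_i,X_{t_i})$. The integrand is bounded, $H$ is continuous, and $\nabla u$ is continuous before time $T$. On the $i$th block, $|X_s-X_{t_i}|\le\|b\|_0\ell+|Z^1_s-Z^1_{t_i}|$. Hence, uniformly in the control,
\begin{equation}\label{sum}
J^\eps-u(t,x)=\sum_i\ell e^{-\lambda i\ell}\,\E\big[\B_\ell(X_{t_i},p_i,Y_{t_i},\sigma^i)-H(X_{t_i},p_i)\big]+o(1).
\end{equation}
Take $R\ge\|\nabla u\|_0$. Under $(U_\kappa)$, each bracket is at most $\gamma$ outside the event in \eqref{tight}. Under $(L_\kappa)$, use $\sigma_{X_{t_i},p_i}$ with a new seed on the $i$th block if $|X_{t_i}|\le R$, and a constant control otherwise. This is an $h$-strategy that does not depend on $y$. It makes each bracket at least $-\gamma$ outside the same event. Let $\eps\to0$, and then $\gamma\to0$ and $R\to\infty$.

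\textbf{Case 2} ($\alpha\le1$). We replace the gradient by the extremal aiming rule of Krasovskii and Subbotin \cite{KS}. Let
\[
u^\eta(s,x)=\max_{(s',x')}\Big\{u(s',x')-\frac{|s-s'|^2+|x-x'|^2}{2\eta}\Big\}.
\]
Choose a maximizer $(s',x')$ as a Borel function of $(s,x)$, and put $a=(s'-s)/\eta$ and $p=(x'-x)/\eta$. Then $|p|\le C$ and $|s-s'|+|x-x'|\le C\sqrt\eta$, and $u^\eta\to u$ uniformly as $\eta\to0$. Let $\nu$ be the L\'evy measure of $Z^1$. For $0\le s<T-C\sqrt\eta$ and $\delta\in(0,1)$, the subsolution inequality reads
\[
a+C\frac{\delta^{2-\alpha}}\eta+\int_{|z|>\delta}\big[u(s',x'+z)-u(s',x')\big]\nu(dz)+H(x',p)-\lambda u(s',x')\ge0 .
\]
Start a block from $(x,y)$, and write $X_\ell=x+D+Z^>$, where $Z^>$ is the sum of the jumps larger than $\delta$. Then $\E D=\E\int_0^\ell b\,ds$ and $\E|D|^2\le C(\ell^2+\ell\delta^{2-\alpha})$. Using $(s',x'+Z^>)$ as a competitor in the maximum, we get
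\[
u^\eta(s+\ell,X_\ell)-u^\eta(s,x)\ge u(s',x'+Z^>)-u(s',x')+a\ell+p\cdot D-\frac{\ell^2+|D|^2}{2\eta}.
\]
Take expectations and combine the two inequalities. This yields
\[
\E\Big[e^{-\lambda\ell}u^\eta(s+\ell,X_\ell)-\int_0^\ell e^{-\lambda l}L(X_l,Y_l,v_l)\,dl\Big]-u^\eta(s,x)\ge\ell\big[\B_\ell(x,p,y,\sigma)-H(x,p)-E\big],
\]
where $E=o_\eta(1)+C\delta^{2-\alpha}/\eta+C_{\eta,\delta}\,\ell$. Sum over the blocks up to time $T-C\sqrt\eta$. The remaining interval contributes $o_\eta(1)$. We obtain \eqref{sum} as a lower bound, with these vectors $p$ and with an error that vanishes as $\ell$, $\delta$ and $\eta$ tend to zero in that order. The inf-convolution and the supersolution inequality give the corresponding upper bound. We conclude as in Case 1.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm2} and \ref{thm3}]
We combine Propositions \ref{block} and \ref{ver}. Let $\alpha>1$. If $0<\kappa<\infty$, then $h/\eps=Ih^{2-2/\alpha}/\kappa_{\eps,h}\to0$, so (c) applies.

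If $\kappa=0$, the lower bound follows from (a). For the upper bound, replace $h$ by $h'=h/N$ with $N=\lceil h|\log\eps|/\eps\rceil$. This enlarges the set of strategies, and $h'/\eps\to0$. Either $h'=h$ or $h'/\eps\ge1/(2|\log\eps|)$. In both cases
\[
\kappa_{\eps,h'}=I\eps^{2-2/\alpha}(h'/\eps)^{1-2/\alpha}\to0,
\]
so (c) applies to $h'$.

If $\kappa=\infty$, then $\alpha<2$ and $h/h_*\to0$, and we use (a) and (d). Theorem \ref{thm3} follows from (a), (b) and (d). Finally, the upper bound obtained from $(U_\infty)$ holds for all adapted controls. Since $u^\eps\ge u^{\eps,h}$, this proves the statements about $u^\eps$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) By $(\mathbf{A_d})$, solutions of \eqref{frozen} with the same noise approach each other exponentially fast. With Lemma \ref{lyap}, this shows that the law of $Y_s$ converges to $\mu^x$ in the bounded Lipschitz metric, locally uniformly in $y$. A $0$-control is independent of $Y$, while an $\infty$-control can maximize $r$ pointwise. This gives the two formulas.

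Suppose that $\Gamma=\bar H_\infty(x,p)-\bar H_0(x,p)>0$. Put $d(y,v)=\max_ur(x,p,y,u)-r(x,p,y,v)\ge0$, so that $\min_v\int d(y,v)\mu^x(dy)=\Gamma$. Fix a $\kappa$-control and times $s\ge s_0$. Let $\PP'$ be obtained from $\PP$ by removing the drift of $\xi$ on $[s-s_0,s]$. Under $\PP'$, the variables $v_s$ and $Y_s$ are independent given the history up to $s-s_0$. By the convergence above and Lemma \ref{lyap}, we can choose $s_0$, independent of $s$ and of the control, such that $\E'd(Y_s,v_s)\ge\Gamma/2$. By the Cauchy--Schwarz inequality,
\[
\Gamma^2/4\le\E\big[d(Y_s,v_s)^2\big]\,\E\big[(d\PP'/d\PP)^2\big]\le\|d\|_0\,e^{\kappa\|b\|_0^2s_0}\,\E\,d(Y_s,v_s).
\]
Averaging over $s$ gives $\bar H_\kappa(x,p)<\bar H_\infty(x,p)$.

(ii) Sufficiency is Theorem \ref{thm2}(ii). Suppose that $u^{\eps,h}\Rightarrow\bar u_\infty$ but $h/h_*\not\to0$. Along a subsequence $\kappa_{\eps,h}\to\kappa<\infty$, so $\bar u_\kappa=\bar u_\infty$. Subtracting the two equations \eqref{mild} shows that the continuous nonnegative function $(\bar H_\infty-\bar H_\kappa)(x,\nabla\bar u_\infty)$ vanishes. By (i), so does $(\bar H_\infty-\bar H_0)(x,\nabla\bar u_\infty)$. Uniqueness then gives $\bar u_\infty=\bar u_0$, a contradiction.

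(iii) As shown in the preceding proof, $(U_0)$ holds, after refining $h$ if necessary. The function $\bar b$ is bounded, continuous and, by $(\mathbf{A_d})$, Lipschitz in $x$. We may therefore apply $(U_0)$ with $p=0$ and $L=-e\cdot(b-\bar b)$, where $e$ is plus or minus a coordinate vector. For this cost $\bar H_0(x,0)=0$. Put
\[
A_s=\int_t^se\cdot\big(b(X_l,Y_l,v_l)-\bar b(X_l,v_l)\big)\,dl .
\]
The increments of $A$ over blocks are $O(\ell)$. Their conditional means are at most $\gamma\ell$ outside the events in \eqref{tight}. Their centered sums form a martingale with variance $O(\ell)$. By Doob's inequality, $\E\sup_sA_s\to0$ uniformly over strategies. Use this for all $e$ and apply Gr\"onwall's inequality to $X-\bar X$.
\end{proof}

\section{Concluding remarks.}

When the fast variable is hidden, the averaged control problem depends on how the slow variable is sampled. For $\alpha_1>1$, and under observability in the finest regime, the limit of the single number $\kappa_{\eps,h}$ determines it. The nearly optimal strategies built above use only the samples from the current block, whose length tends to zero.

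Several questions are not settled here. We do not treat the critical case $h\asymp\eps$ for $\alpha_1\le1$, where a relaxation time contains boundedly many samples and the Gaussian approximation is unavailable. Without $(\mathbf{A_o})$ we do not identify the limit when $\kappa_{\eps,h}\to\infty$. Our data $b,L,g$ are bounded and $g$ does not depend on $y$, whereas the convergence theorem of \cite{ZZZ} allows linear growth in $x$ and a terminal cost depending on $y$. Finally, we obtain no rate of convergence.

\end{document}
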